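# Secure Sequential Source Coding with an Unknown Rate Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential source coding model of Ghourchian, Stavrou, Oechtering and Skoglund, the whole *cumulative rate distribution function* (CRDF) is known before encoding starts. We ask how much information must leak when the encoder learns the CRDF only as it unfolds and the link may fail at any time. For successively refinable memoryless sources, we find the least leakage that guarantees a given fraction of the optimal distortion reduction. It is determined by a concave hull taken in the distortion domain, and one sequence of codes attains it for all CRDFs and at all times. Now suppose that no additional leakage is allowed. For a Gaussian source under squared error, the best fraction that can be guaranteed over all CRDFs and all leakage constraints is the Hill–Kertz constant $0.745\ldots$ For the binary symmetric source under Hamming distortion, it is zero. Without successive refinability, the same leakage formula remains a lower bound and suffices for $4/5$ of the target fraction.

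## I. Introduction

In this paper, we study sequential encoding of an independent and identically distributed (IID) source over a link whose future is unknown. The starting point is the model of Ghourchian, Stavrou, Oechtering and Skoglund [1]. The source arrives in sub-blocks, a message is sent after each of them, and the decoder waits for all the messages. A cumulative rate distribution function (CRDF) $G$ limits the message lengths. A cumulative leakage function (CLF) $L$ limits what the messages reveal up to each time. By [1], the least distortion is determined by the concave hull of an effective CRDF, obtained by discarding the earliest part of $G$.

Both the hull and the discarded amount depend on all of $G$. A vehicle with varying coverage, one of the motivating examples in [1], may know only the rate that it has been offered so far. We ask what this lack of foreknowledge costs.

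For a successively refinable source, the cost comes from the security constraint. Unused rate is lost, whereas unused leakage allowance remains available. If the link will last, the encoder should save its allowance for the sub-blocks still to come. If the link is about to fail, the encoder should spend the allowance on those it has already seen.

Our main result resolves this conflict exactly for successively refinable sources. Let $\Phi_G(\tau)$ be the optimal distortion reduction when it is known in advance that the link follows $G$ and fails at time $\tau$. To guarantee a fraction $c$ of this reduction without foreknowledge, the encoder must leak the rate-distortion cost of the slopes of the concave hull of $c\Phi_G$. This amount also suffices (Theorem 1). We derive three further results from it.

- For successively refinable sources, we obtain an explicit criterion for links of any given peak rate (Theorem 2). Foreknowledge has no value if $L(t)/t$ is non-decreasing, or if the rate-distortion function is linear, as in both examples of [1].
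- For the same sources, we determine the best fraction that is achievable for all CRDFs and CLFs without extra leakage. For the quadratic Gaussian source it is $0.745\ldots$ (Theorem 3).
- For arbitrary sources, and for $L$ continuous at $1$, we give a necessary and sufficient condition for matching the optimal distortion on all CRDFs. We also show that a lack of successive refinability costs at most a factor $4/5$ in distortion reduction (Theorem 4).

***Literature Review***: The model of [1] was extended to wiretap channels in [2], again with a known schedule. Kaspi and Merhav [3] combined secrecy with causal and zero-delay reproduction. Successive refinement is due to Koshelev [5] and to Equitz and Cover [6]; see [7] for several stages and general alphabets. Lastras and Berger [8] bounded its additive rate loss under squared error.

Our encoder spends just enough to be safe if the input stops immediately. This is the threat-based principle of El-Yaniv, Fiat, Karp and Turpin [9]. Lin et al. [10] extended it to concave revenues under an inventory constraint and proved it optimal in that setting. Balseiro, Kroer and Kumar [11] studied budget allocation over an unknown horizon and showed that concave rewards can force a loss that grows with the logarithm of the horizon uncertainty. The same mechanism underlies our Example 2.

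In those problems a past decision is final, and the constraint is a budget. Here earlier sub-blocks can be refined, and every expenditure must also fit into an unknown rate that cannot be stored. Our main technical step is to prove that the least-spending policy always fits (Lemma 3).

The constant $0.745\ldots$ comes from the IID prophet inequality [12]–[14], although our schedules are not random. The randomly shifted geometric grid behind Theorem 4 is a standard device in online bidding [15].

Section II formulates the problem and Section III states the results. The proofs are in Section IV and rely on the lemmas of Section V. Section VI concludes.

*Notations*: Rates are in bits, and $\ln$ is the natural logarithm. We write $x_+=\max\{x,0\}$ and $X^n=(X_1,\ldots,X_n)$. The $i$-th sub-block of length $n$ is $X_{(i)}$. A prime denotes a right derivative. The concave hull of a function is its least concave majorant.

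## II. Problem Statement and New Definitions

The source is IID, the distortion $d$ is single-letter with values in $[0,\infty]$, and $D(r)$ is the distortion-rate function. We assume throughout that:

- $D(0)=\mathbb E[d(X,\hat x_0)]<\infty$ for some reproduction letter $\hat x_0$;
- $D$ is continuous at $0$ and is not constant;
- the ordinary rate-distortion theorem [4] holds.

The alphabets may be infinite.

**Definition 1 (Gain).** A reproduction with expected per-letter distortion $\delta$ has *gain* $D(0)-\delta$. We put
$$u(r)=D(0)-D(r),\qquad \bar u=\sup_r u(r),\qquad \chi(v)=\min\{r\ge0:u(r)\ge v\}$$
for $0\le v\le\bar u$, with $\min\emptyset=\infty$.

The function $u$ is continuous, concave and non-decreasing. The value $\chi(v)$ is the rate-distortion function at distortion $D(0)-v$, and $\chi(u(r))\le r$.

**Definition 2 (Cumulative Functions and Truncations).** As in [1], CRDFs and CLFs are non-decreasing, right-continuous functions $[0,1]\to[0,\infty)$ that vanish at $0$. The *truncation* of a CRDF $G$ at $\tau\in[0,1]$ is $G_\tau(t)=G(\min\{t,\tau\})$. It describes a link that fails after time $\tau$.

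We fix a CLF $L\not\equiv0$ and put $\rho=\sup_{0<t\le1}L(t)/t$, which may be infinite.

**Definition 3 (Offline Gain).** Let $G^{\rm eff}=(G-\sup_t(G(t)-L(t)))_+$, and let $\hat G^{\rm eff}$ be its concave hull. Define
$$\Gamma(G)=\int_0^1u\big((\hat G^{\rm eff})'(t)\big)\,dt,\qquad \Phi_G(\tau)=\Gamma(G_\tau).$$

For finite source alphabets, [1, Theorem 2] states that a known $G$ is achievable with CLF $L$ and distortion $\bar d$ if and only if $\bar d\ge D(0)-\Gamma(G)$. Remark 1 explains why $\Gamma$ is the optimum for our other sources as well.

**Definition 4 (Online Code).** An *online $(k,n)$-code* has $k$ encoders and one decoder. Encoder $i$ observes $X^{in}$ and the restriction of $G$ to $[0,i/k]$. It outputs a string $M_i$ of
$$\big\lfloor nk\big(G(\tfrac ik)-G(\tfrac{i-1}k)\big)\big\rfloor$$
bits. The decoder observes $M^k$ and $G$, and reproduces $X^{nk}$.

For each fixed $G$, this is a $(G,k,n)$-source code in the sense of [1]. The new requirement is that no encoder looks ahead in $G$.

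**Definition 5 (Achievable Pair).** Let $K$ be a CLF and $c\in(0,1]$. The pair $(K,c)$ is *achievable over a family $\mathcal G$* of CRDFs if, for every $k$, there is a sequence of online $(k,n)$-codes such that, for every $G\in\mathcal G$,
$$\liminf_{n\to\infty}\Big(D(0)-\mathbb E\big[d(X^{nk},\hat X^{nk})\big]\Big)\ge c\,\Gamma(G),\tag{1}$$
$$\frac1{nk}I(X^{in};M^i)\le K(i/k),\qquad i=1,\ldots,k.\tag{2}$$

Thus $L$ constrains the offline benchmark and $K$ constrains the online code. The choice $c=1$ asks for the same distortion, and the choice $K=L$ asks for the same security.

**Definition 6 (Refinability).** Let $\eta\in(0,1]$. The source is *$\eta$-refinable below $\rho$* if the following holds for every finite set $\mathcal R\subset[0,\rho)$, every $\epsilon>0$ and all large $n$. There is a binary description of $X^n$ whose first $\lfloor nr\rfloor$ bits yield gain at least $\eta u(r)-\epsilon$, for each $r\in\mathcal R$. For $\eta=1$ we say *successively refinable*. If no range is mentioned, all rates are allowed.

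The Gaussian source under squared error, the Laplacian source under absolute error, and finite-alphabet sources under Hamming distortion are successively refinable [6], [7].

## III. Main Results

Let $F$ be non-decreasing on $[0,1]$, with $0\le F(t)\le\bar ut$. Write $\hat F_\alpha$ for the concave hull of its restriction to $[0,\alpha]$, and define
$$\Lambda[F](\alpha)=\int_0^\alpha\chi\big(\hat F_\alpha'(t)\big)\,dt.\tag{3}$$
Lemma 2 shows that this definition applies to $F=c\Phi_G$.

**Theorem 1 (Least online leakage).** *Let $c\in(0,1]$.*

1. *For every source, if $(K,c)$ is achievable over the truncations of a CRDF $G$, then $K\ge\Lambda[c\Phi_G]$ on $[0,1]$. This remains true if the encoders may use private randomness.*
2. *Suppose that the source is $\eta$-refinable below $\rho$. For every $k$, one sequence of online codes satisfies, for all CRDFs $G$, condition (1) with $\eta c$ in place of $c$ and condition (2) with $\Lambda[c\Phi_G]$ in place of $K$.*

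*In particular, let the source be successively refinable below $\rho$, and let $\mathcal G$ be closed under truncation. Then $(K,c)$ is achievable over $\mathcal G$ if and only if*
$$K(\alpha)\ge\Lambda[c\Phi_G](\alpha)\qquad\text{for all }G\in\mathcal G,\ \alpha\in[0,1].$$

*Proof:* See Section IV-A.

The intuition is as follows. Since the link may fail at time $t$, the symbols before $t$ must be described with total gain at least $c\Phi_G(t)$. At time $\alpha$, the eavesdropper holds the descriptions made for all $t\le\alpha$. By convexity of $\chi$, the cheapest way to meet these requirements is to distribute gain according to the slopes of the concave hull. It is less clear that an encoder which spends so little will always be offered enough rate to keep up. Lemma 3 proves that it will.

We next find the worst schedules. For $0<C<\infty$, let $\mathcal G_C$ be the family of $C$-Lipschitz CRDFs, which describe links of peak rate $C$. Let $\mathcal G_\infty$ be the family of all CRDFs. Put
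$$L_C(t)=\inf_{0\le\beta\le t}\{L(\beta)+C(t-\beta)\},\qquad L_\infty=L,\qquad \phi_C(t)=t\,u\Big(\frac{L_C(t)}t\Big),$$
with $\phi_C(0)=0$.

**Theorem 2 (Links of given peak rate).** *For every source and every $C\in(0,\infty]$,*
$$\sup_{G\in\mathcal G_C}\Lambda[c\Phi_G](\alpha)=\Lambda[c\phi_C](\alpha).$$
*Hence, if the source is successively refinable below $\rho$, then $(K,c)$ is achievable over $\mathcal G_C$ if and only if $K\ge\Lambda[c\phi_C]$.*

*Proof:* See Section IV-B.

For finite $C$, the worst case is a link that runs at full rate and fails at an unknown time.

**Corollary 1 (When foreknowledge has no value).** *Let the source be successively refinable below $\rho$. Then $(L,1)$ is achievable over $\mathcal G_\infty$ if $L(t)/t$ is non-decreasing or if $\chi$ is linear. If $\chi$ is strictly convex and $\rho\le\chi(\bar u)$, the condition that $L(t)/t$ be non-decreasing is also necessary.*

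*Proof:* See Section IV-B.

In particular, every convex CLF can be met online without loss. The same holds for every CLF in the erasure and log-loss examples of [1], where $\chi$ is linear and time sharing gives successive refinability.

**Theorem 3 (Best fraction without extra leakage).** *Let the source be successively refinable. The pair $(L,c)$ is achievable over $\mathcal G_\infty$ for every CLF $L$ if and only if*
$$J(c):=\int_0^\infty\chi\big(c\,(u(r)-ru'(r))\big)\,\frac{dr}{r^2}\le1.\tag{4}$$
*For the Gaussian source under squared error and the Laplacian source under absolute error, this is equivalent to $c\le c_{\rm HK}=0.745\ldots$, where $c_{\rm HK}$ is the unique solution in $(0,1)$ of*
$$\int_0^1\frac{dv}{v(1-\ln v)+1/c-1}=1.\tag{5}$$

*Proof:* See Section IV-C.

Equation (5) is Kertz's equation [13] for the optimal constant in the IID prophet inequality [12], [14].

The last theorem shows how far the refinability assumption is needed.

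**Theorem 4 (Arbitrary sources).**

1. *Let $L$ be continuous at $1$. If $(K,c)$ is achievable over $\mathcal G_\infty$, then the source is $c$-refinable below $\rho$. Consequently, $(K,1)$ is achievable over $\mathcal G_\infty$ if and only if the source is successively refinable below $\rho$ and $K\ge\Lambda[\phi_\infty]$.*
2. *Every source is $4/5$-refinable, so part 2 of Theorem 1 always applies with $\eta=4/5$. There is a finite-alphabet source that is not $\eta$-refinable for any $\eta>8/9$.*

*Proof:* See Section IV-D.

We close with two examples in which a link of peak rate $C$ has a total leakage budget $\ell<C$, so that $L(t)=\min\{Ct,\ell\}$. Here $\phi_C(t)=\phi_\infty(t)=t\,u(\min\{C,\ell/t\})$ is concave. Substituting $r=\ell/t$ in (3) gives
$$\frac{\Lambda[c\phi_C](1)}{\ell}=\frac{\chi(cu(C))}{C}+\int_\ell^C\chi\big(c\,(u(r)-ru'(r))\big)\,\frac{dr}{r^2}.\tag{6}$$
For $\alpha\le\ell/C$, we have $\Lambda[c\phi_C](\alpha)=\alpha\chi(cu(C))\le L(\alpha)$. Also, $\Lambda[c\phi_C]$ is non-decreasing by (10) below. For a successively refinable source, $(L,c)$ is therefore achievable exactly when (6) is at most $1$.

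**Example 1 (Gaussian source).** Here $u(r)=D(0)(1-e^{-ar})$ with $a=2\ln2$. By (6), the least total leakage that matches the offline distortion is
$$\ell\,\big(1+w(aC)-w(a\ell)\big),\qquad w(z)=(1+1/z)\ln(1+z).$$
For $\ell=1$ and $C=4$, this is about $1.72$ bits per symbol. For fixed $\ell$, it grows like $\ell\ln C$.

**Example 2 (Binary symmetric source).** Take Hamming distortion and $C=1$. Then $\chi(v)=1-h(1/2-v)$, where $h$ is the binary entropy function. This is a power series in $v^2$ with positive coefficients and no constant term, so $\chi(cv)\le c^2\chi(v)$. As $r\to0$, the series gives $u(r)-ru'(r)=\frac12u(r)(1+O(r))$. Hence (6) equals
$$c^2\Big(\tfrac14\ln\tfrac1\ell+O(1)\Big)\qquad(\ell\to0),$$
uniformly in $c\in(0,1]$. Matching the offline distortion multiplies the leakage by $\frac14\ln(1/\ell)+O(1)$. Without extra leakage, the best fraction is $(2+o(1))/\sqrt{\ln(1/\ell)}$.

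## IV. Proofs

We use two integral representations. Since $u$ is bounded, concave and continuous at $0$, the measure $\mu$ on $(0,\infty)$ defined by $\mu((r,\infty))=u'(r)$ satisfies
$$u(r)=\int\min\{r,\theta\}\,\mu(d\theta),\qquad\int\theta\,\mu(d\theta)=\bar u.\tag{7}$$
The function $\chi$ is convex, non-decreasing and left-continuous, with $\chi(0)=0$. Thus the measure $\nu$ on $[0,\bar u)$ defined by $\nu([0,v])=\chi'(v)$ satisfies
$$\chi(v)=\int(v-y)_+\,\nu(dy),\qquad0\le v\le\bar u.\tag{8}$$

For a CRDF $G$, define
$$B(\tau)=\inf_{0\le\beta\le\tau}\{L(\beta)+G(\tau)-G(\beta)\},$$
$$Q_\tau(\theta)=\min\Big\{B(\tau),\ \inf_{0\le\beta\le\tau}\{\theta\beta+G(\tau)-G(\beta)\}\Big\}.$$
Lemmas 2 and 1, respectively, give
$$\Phi_G(\tau)=\int Q_\tau(\theta)\,\mu(d\theta),\tag{9}$$
$$\Lambda[F](\alpha)=\int\sup_{0\le t\le\alpha}\{F(t)-yt\}\,\nu(dy).\tag{10}$$
In particular, $\Lambda[F](\alpha)$ is monotone in both $F$ and $\alpha$.

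### A. Proof of Theorem 1

**Converse**: We first bound the leakage for fixed $k$ and then let $k$ grow.

*Step 1.* Fix $j\le k$, run the code on $G$, and put $x_i=I(X_{(i)};M^j)/n$ for $i\le j$. Independence of the sub-blocks and (2) give
$$\sum_{i\le j}x_i\le\frac1nI(X^{jn};M^j)\le kK(j/k).$$

Let $s\le j$. The joint law of $(X^{nk},M^s)$ is the same under $G$ and under $G_{s/k}$, also for randomized encoders. Under $G_{s/k}$, all later messages are empty. The decoder for $G_{s/k}$ can therefore be applied to the first $s$ messages produced under $G$.

Its output is a function of $M^j$. By the ordinary rate-distortion converse, its gain on a sub-block $i\le s$ is at most $u(x_i)$. Its gain on a later sub-block is at most zero, since that sub-block is independent of $M^s$. Applying (1) to these finitely many truncations gives numbers $\epsilon_n\to0$ such that
$$\frac1k\sum_{i\le s}u(x_i)\ge c\Phi_G(s/k)-\epsilon_n,\qquad0\le s\le j.$$

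By $x_i\ge\chi(u(x_i))$ and (8),
$$K(j/k)\ge\int\frac1k\sum_{i\le j}(u(x_i)-y)_+\,\nu(dy)\ge\int\Big(\max_{0\le s\le j}\{c\Phi_G(\tfrac sk)-y\tfrac sk\}-\epsilon_n\Big)_+\nu(dy).$$
Fatou's lemma lets us remove $\epsilon_n$.

*Step 2.* Fix $\alpha$ and take $j=\lceil\alpha k\rceil$. Round each $t\le\alpha$ up to the grid. Since $\Phi_G$ is non-decreasing, the last maximum is at least
$$\sup_{t\le\alpha}\{c\Phi_G(t)-yt\}-y/k.$$
Let $k\to\infty$. Fatou's lemma, right continuity of $K$ and (10) give $K(\alpha)\ge\Lambda[c\Phi_G](\alpha)$.

**Achievability**: Fix $k$, an integer $m$ and $\epsilon>0$. Put $N=mk$ and $n_0=\lfloor n/m\rfloor$. Split each sub-block into $m$ pieces of length $n_0$, and reproduce the leftover symbols by $\hat x_0$.

*Step 1: Rate allocation.* Apply Lemma 3 with
$$g_j=N\big(G(\tfrac jN)-G(\tfrac{j-1}N)\big),\qquad b_j=NB(\tfrac jN),\qquad f(v)=c\,(v-\bar u)_+.$$
Its hypotheses hold by Lemma 2. The numbers $g_j$ and $b_j$ depend only on $G$ up to time $j/N$.

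The function $q_j$ of Lemma 3 is $NQ_{j/N}$ with the infimum involving $\theta$ restricted to the grid. Rounding $\beta$ up to the grid therefore gives
$$NQ_{j/N}(\theta)\le q_j(\theta)\le NQ_{j/N}(\theta)+\theta.$$
By (7) and (9), the targets $T_j$ of the lemma satisfy
$$cN\Phi_G(j/N)-\bar u\le T_j\le cN\Phi_G(j/N).\tag{11}$$

Let $x_l^{(j)}$ be the rates supplied by the lemma. We claim that they are bounded by the finite number
$$\rho_N=\max_{1\le s\le N}\frac{L(s/N)}{s/N}\le\rho.$$
Indeed, Lemma 2 and (11) give $T_s\le s\,u(\rho_N)$. Property (d) of Lemma 3 with $y=u(\rho_N)$ gives $u(x_l^{(j)})\le u(\rho_N)$, and property (c) proves the claim.

*Step 2: Encoding and leakage.* Choose $\delta>0$ with $u(2\delta)\le\epsilon$, and let $\mathcal R$ be the set of multiples of $\delta$ in $[0,\rho_N)$. Describe each piece as in Definition 6, extending the description by zeros if necessary.

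In round $j$, send the next $\lfloor n_0(x_l^{(j)}-x_l^{(j-1)})\rfloor$ bits of the description of each piece $l\le j$. The message $M_i$ consists of rounds $(i-1)m+1,\ldots,im$, padded with zeros. By property (a), these bits fit into $M_i$. They depend only on the source and on $G$ up to time $i/k$, so the code is online.

Given $G$, the positions of the padding are fixed. Counting the other bits and using (c), (d), (8), (10) and (11), we obtain
$$\frac1{nk}I(X^{in};M^i)\le\frac1N\sum_lx_l^{(im)}\le\frac1N\int\max_{0\le s\le im}\{T_s-ys\}\,\nu(dy)\le\Lambda[c\Phi_G](i/k).$$

*Step 3: Gain.* Write $x_l=x_l^{(N)}$. The decoder receives at least $n_0x_l-N$ bits for piece $l$. Let $r_l$ be the largest element of $\mathcal R$ not exceeding $(x_l-\delta)_+$. Once $n_0\delta\ge N$, the decoder has the prefix of length $\lfloor n_0r_l\rfloor$.

Concavity gives $u(r_l)\ge u(x_l)-u(2\delta)$, so piece $l$ has gain at least $\eta u(x_l)-2\epsilon$. By (b) and (11), the overall gain is at least
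$$\eta c\,\Gamma(G)-\bar u/N-2\epsilon-o(1)$$
as $n\to\infty$, uniformly in $G$. Letting $m\to\infty$ and $\epsilon\to0$ slowly enough with $n$ completes the proof. ∎

### B. Proofs of Theorem 2 and Corollary 1

For $G\in\mathcal G_C$, we have $Q_\tau(\theta)\le\min\{L_C(\tau),\theta\tau\}$. Thus $\Phi_G\le\phi_C$ by (7) and (9), and (10) gives the upper bound in Theorem 2.

If $C<\infty$, take $G(t)=Ct$. Then
$$Q_\tau(\theta)=\min\{L_C(\tau),\theta\tau,C\tau\}=\min\{L_C(\tau),\theta\tau\},$$
so $\Phi_G=\phi_C$.

If $C=\infty$, fix $\alpha>0$ and take $G(t)=L(1)\lfloor pt/\alpha\rfloor$ for a positive integer $p$. At a jump point $\tau$, we have $G(\tau)-G(\beta)\ge L(1)$ for every $\beta<\tau$. Hence $Q_\tau(\theta)=\min\{L(\tau),\theta\tau\}$ and $\Phi_G(\tau)=\phi_\infty(\tau)$. Rounding up to the jump points in (10) and using Fatou's lemma as $p\to\infty$ gives the lower bound. The achievability statement follows from Theorem 1.

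For the corollary, Jensen's inequality gives
$$\Lambda[\phi_\infty](\alpha)\ge\alpha\,\chi\big(u(L(\alpha)/\alpha)\big).\tag{12}$$
The right side is at most $L(\alpha)$. Equality holds in (12) if $\chi$ is linear. It also holds if $L(t)/t$ is non-decreasing, because the hull on $[0,\alpha]$ is then a straight line.

Now let $\chi$ be strictly convex and $\rho\le\chi(\bar u)$. The right side of (12) then equals $L(\alpha)$. If $L(t)/t>L(\alpha)/\alpha$ for some $t<\alpha$, then $\phi_\infty(t)/t>\phi_\infty(\alpha)/\alpha$, so the hull is not a line. Inequality (12) is strict, and $(L,1)$ is not achievable. ∎

### C. Proof of Theorem 3

**Converse**: If $(L,c)$ is achievable for every $L$, then (6) is at most $1$ whenever $0<\ell<C<\infty$. Letting $\ell\to0$ and $C\to\infty$ gives $J(c)\le1$.

**Achievability**: Suppose that $J(c)\le1$. Fix $L$ and $\alpha$, and put $\ell=L(\alpha)$. If $\ell=0$, then $\Lambda[c\phi_\infty](\alpha)=0$. Otherwise, $\phi_\infty$ is bounded on $[0,\alpha]$ by the concave function $t\,u(\ell/t)$. By monotonicity of $\Lambda$ and the substitution $r=\ell/t$,
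$$\Lambda[c\phi_\infty](\alpha)\le\ell\int_{\ell/\alpha}^\infty\chi\big(c\,(u(r)-ru'(r))\big)\,\frac{dr}{r^2}\le L(\alpha).$$
Theorem 2 now applies.

**Evaluation**: Both named sources have $u(r)=D(0)(1-e^{-ar})$ for some $a>0$. For $c<1$, substitute $z=ar$ and integrate by parts:
$$J(c)=\int_0^\infty\frac{-\ln\big(1-c+c(1+z)e^{-z}\big)}{z^2}\,dz=\int_0^\infty\frac{e^{-z}\,dz}{1/c-1+(1+z)e^{-z}}.$$
The boundary terms vanish because the logarithm is bounded and is $O(z^2)$ at $0$. The substitution $v=e^{-z}$ gives the integral in (5). This integral increases continuously and strictly from $0$ to $\infty$ on $0<c<1$, and $J(1)=\infty$ by monotonicity. ∎

### D. Proof of Theorem 4

**Part 1**: Fix rates $0<r_1<\cdots<r_p<\rho$. Since $L$ is continuous at $1$, some $t\in(0,1)$ satisfies $L(t)\ge tr_p$. For large $k$, put $s=\lceil tk\rceil$ and $S=s+p\le k$. Let $G$ be the step function that starts at zero and jumps to the value $tr_i$ at $\tau_i=(s+i)/k$, for $i=1,\ldots,p$.

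Considering $\beta\le t$ and $\beta>t$ separately gives $Q_{\tau_i}(\theta)\ge t\min\{r_i,\theta\}$. Hence $\Phi_G(\tau_i)\ge t\,u(r_i)$.

Run the online code on $G$ and regard $M^S$ as a description of $X^{nS}$. Its prefix $M^{s+i}$ has at most $nktr_i\le nSr_i$ bits. Apply to this prefix the decoder for $G_{\tau_i}$. The symbols after time $nS$ contribute no positive gain, so the gain on $X^{nS}$ is at least
$$\frac{kt}{S}\,c\,u(r_i)-o(1).$$
The factor $kt/S$ tends to $1$ as $k\to\infty$. For other block lengths, reproduce fewer than $S$ leftover symbols by $\hat x_0$. This proves $c$-refinability. The stated equivalence follows from Theorems 1 and 2.

**Part 2, lower bound**: For $\lambda>0$, let $\xi(\lambda)$ be the length of the interval $\{r>0:u'(r)>\lambda\}$. Then $\xi(\lambda)\le\bar u/\lambda$. For $\sigma>0$, put $z(r)=(\ln(u'(r)/\sigma))_+$. By Tonelli's theorem,
$$A(\sigma):=\int_\sigma^\infty\xi(\lambda)\frac{d\lambda}\lambda=\int_0^\infty z(r)\,dr,$$
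$$U(\sigma):=\int_\sigma^{e\sigma}u(\xi(\lambda))\frac{d\lambda}\lambda=\int_0^\infty u'(r)\min\{1,z(r)\}\,dr.$$
The function $A$ is continuous and non-increasing, with limits $\infty$ at $0$ and $0$ at $\infty$.

We claim that, at every $r>0$,
$$u'\min\{1,z\}-\sigma z\ge\big(\tfrac45u'-\sigma\big)_+.\tag{13}$$
Both sides vanish if $z=0$. Otherwise $u'=\sigma e^z$ and the left side is nonnegative. Two cases remain.

- For $z>1$, we need $(z-1)e^{-z}\le1/5$. The maximum of the left side is $e^{-2}$.
- For $0<z\le1$, we need $z+(1-z)e^{-z}\ge4/5$. The left side is convex and is minimized where $e^z=2-z$, at a point $z_0\in(0.442,1)$. Its minimum is $z_0+1-1/(2-z_0)$. This expression increases with $z_0$ and exceeds $0.8$ at $0.442$.

Integrating (13) and keeping only $r\le A(\sigma)$ on the right gives
$$U(\sigma)\ge\tfrac45\,u(A(\sigma)).\tag{14}$$

We now build the code. Given $0<r_1<\cdots<r_p$ and a small $\delta>0$, choose $\sigma_1>\cdots>\sigma_p$ with $A(\sigma_i)=r_i-\delta$. Split the block into $N$ equal parts, apart from fewer than $N$ leftover symbols. For each integer $j$ with $\lambda_j=e^{-j/N}\in[\sigma_p,e\sigma_1)$, describe part $j\bmod N$ by an ordinary code of rate $\xi(\lambda_j)$. Concatenate these descriptions in increasing order of $j$.

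Decoder $i$ reads the descriptions with $\lambda_j\ge\sigma_i$. It uses those with $\lambda_j\in[\sigma_i,e\sigma_i)$, of which there is exactly one for each part. As the block length grows, its rate and gain approach Riemann sums of monotone functions. As $N\to\infty$, the rate tends to a limit of at most $A(\sigma_i)<r_i$, and the gain tends to $U(\sigma_i)$. By (14), this gain is at least $\frac45u(r_i-\delta)$. Since $\delta$ is arbitrary, the source is $4/5$-refinable.

**Part 2, upper bound**: Let $X=(Y,Z)$, where $Y$ is one fair bit and $Z$ consists of three further fair bits. The decoder may erase at distortion $1$, state $Y$ at distortion $1/2$, or state $Z$ at distortion $0$. A false statement has infinite distortion. Then $D(0)=1$, $u(1)\ge1/2$ and $u(3)=1$.

Consider decoders with finite distortion for the first $n$ and the first $3n$ bits of a description. Let $a$ and $b$ be the expected fractions of positions at which the first decoder states $Y$ and $Z$, respectively. Let $\tilde b$ be the expected fraction at which the second states $Z$.

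For either prefix $W$, we have $H(W)\ge\sum_i(4-H(X_i|W))$. All statements are almost surely correct, so $a+3b\le1$ and $a+3\tilde b\le3$. The two gains are therefore at most
$$\frac a2+b\le\frac13+\frac a6\qquad\text{and}\qquad\frac{1+\tilde b}2\le1-\frac a6.$$
Their sum is at most $4/3$. Thus $\eta$-refinability requires $\frac32\eta\le\frac43$, that is, $\eta\le8/9$. ∎

## V. Useful Lemmas

The first two lemmas remove the concave hulls from our formulas. The third constructs the online rate allocation.

**Lemma 1.** *Let $F:[0,\alpha]\to[0,\infty)$ be non-decreasing with $F(0)=F(0+)=0$, and let $H$ be its concave hull. Then $H$ is continuous and non-decreasing, $H(0)=0$, $H(\alpha)=F(\alpha)$, and*
$$\int_0^\alpha(H'(t)-y)_+\,dt=\sup_{0\le t\le\alpha}\{F(t)-yt\},\qquad y\ge0.$$
*Consequently, (10) holds.*

*Proof:* For every $\epsilon>0$, there is $M$ with $F(t)\le\min\{F(\alpha),\epsilon+Mt\}$. The same bound holds for $H$. Thus $H$ is continuous at $0$, vanishes there, and attains its maximum $F(\alpha)$ at $\alpha$. By concavity, it is non-decreasing and continuous on $[0,\alpha]$.

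The integral is the maximum of the concave function $H(t)-yt$. This maximum equals the stated supremum, because an affine function dominates $H$ exactly when it dominates $F$. Integrating against $\nu$ and using (8) gives (10). ∎

**Lemma 2.** *Formula (9) holds. The functions $B$ and $\Phi_G$ are non-decreasing, $B(0)=0$, and*
$$B(\tau_2)-B(\tau_1)\le G(\tau_2)-G(\tau_1)\quad(\tau_1\le\tau_2),\qquad\Phi_G(\tau)\le\tau\,u(L(\tau)/\tau).$$

*Proof:* Let $F=(G_\tau)^{\rm eff}$, with concave hull $H$ on $[0,1]$. Then $F(1)=B(\tau)$ and
$$F(1)-F(\beta)=\min\{B(\tau),\,G(\tau)-G_\tau(\beta)\}.$$
Since $\min\{H',\theta\}=H'-(H'-\theta)_+$, Lemma 1 gives
$$\int_0^1\min\{H'(t),\theta\}\,dt=\inf_{0\le\beta\le1}\{\theta\beta+F(1)-F(\beta)\}=Q_\tau(\theta).$$
Integration against $\mu$ proves (9).

Both infima defining $Q_\tau$ have the form $\inf_{\beta\le\tau}\{E(\beta)+G(\tau)-G(\beta)\}$ with $E$ non-decreasing. When $\tau$ increases from $\tau_1$ to $\tau_2$, the old terms increase by $G(\tau_2)-G(\tau_1)$. Each new term is at least $E(\tau_1)$, which is at least the old infimum. This proves the monotonicity and the increment bound. The last inequality follows from $Q_\tau(\theta)\le\min\{L(\tau),\theta\tau\}$. ∎

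**Remark 1.** The value $\Gamma(G)$ is the offline optimum for general alphabets too. The achievability proof in [1] uses only the ordinary coding theorem. For the converse, take a code obeying $G$ and $L$, and put $x_i=I(X_{(i)};M^k)/n$. For every $s$, independence and the chain rule give
$$\frac1k\sum_{i>s}x_i\le G(1)-G(\tfrac sk),\qquad\frac1k\sum_ix_i\le L(\tfrac sk)+G(1)-G(\tfrac sk).$$
Thus $\frac1k\sum_i\min\{x_i,\theta\}$ is at most $Q_1(\theta)$ with both infima restricted to the grid. By right continuity and dominated convergence against $\mu$, the gain is at most $\Gamma(G)+o(1)$ as $k\to\infty$.

**Lemma 3 (The least-spending allocation fits the link).** *Let $b_0=0$ and $0\le b_j-b_{j-1}\le g_j$ for $j\ge1$. Let $f$ be non-decreasing and $1$-Lipschitz, with $f(0)=0$. Define*
$$q_j(\theta)=\min\Big\{b_j,\ \min_{0\le s\le j}\big(\theta s+g_{s+1}+\cdots+g_j\big)\Big\},\qquad V_j=\int q_j\,d\mu,\qquad T_j=f(V_j).$$
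*There are numbers $x_1^{(j)},\ldots,x_j^{(j)}\ge0$, depending only on $(g_i,b_i)_{i\le j}$, with the following properties, where $x_j^{(j-1)}=0$:*

- *(a) $x_l^{(j)}\ge x_l^{(j-1)}$ and $\sum_l\big(x_l^{(j)}-x_l^{(j-1)}\big)\le g_j$;*
- *(b) $\sum_lu(x_l^{(j)})=T_j$;*
- *(c) $x_l^{(j)}=\chi(u(x_l^{(j)}))$;*
- *(d) $\sum_l\big(u(x_l^{(j)})-y\big)_+\le\max_{0\le s\le j}\{T_s-ys\}$ for every $y\ge0$.*

*Proof:* We have $q_0=0$ and, since $b_j\le b_{j-1}+g_j$,
$$q_j(\theta)=\min\{q_{j-1}(\theta)+g_j,\ \theta j,\ b_j\}.\tag{15}$$
In particular, $q_j\ge q_{j-1}$ and $T_j\ge T_{j-1}$.

We use induction on $j$, starting from the empty allocation. Write $x_l=x_l^{(j-1)}$ for $l\le j$. Spend an additional rate $t\ge0$ by raising the lowest coordinates to the common level $a(t)$ determined by
$$\sum_{l\le j}(a(t)-x_l)_+=t,\qquad a(t)\ge0.$$
This level is unique because $x_j=0$. The resulting total gain is
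$$P(t)=\sum_{l\le j}u(\max\{x_l,a(t)\}).$$
The function $P$ is continuous, $P(0)=T_{j-1}$, and $P'(t)=u'(a(t))$ for $t>0$. For comparison, define
$$q(t,\theta)=\min\{q_{j-1}(\theta)+t,\ \theta j\},\qquad V(t)=\int q(t,\theta)\,\mu(d\theta).$$
The function $V$ is continuous and non-decreasing, $V(0)=V_{j-1}$, and $V(g_j)\ge V_j$. We show below that
$$P(t)\ge f(V(t))\qquad\text{for all }t\ge0.\tag{16}$$

Given (16), we have $P(0)\le T_j\le P(g_j)$. Let $t^*\le g_j$ be the smallest $t$ with $P(t)=T_j$. Put $a=a(t^*)$ and $x_l^{(j)}=\max\{x_l,a\}$. Properties (a) and (b) are immediate. Minimality of $t^*$ gives $a=\chi(u(a))$, so (c) follows by induction.

If $y<u(a)$, the left side of (d) equals $T_j-yj$. If $y\ge u(a)$, it has the same value as at step $j-1$. This proves (d).

*Proof of (16):* Put $h_0=b_{j-1}$ and $h_s=g_{s+1}+\cdots+g_{j-1}$ for $1\le s<j$. Since $b_{j-1}\le g_1+\cdots+g_{j-1}$,
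$$q(t,\theta)=\min\Big\{\theta j,\ \min_{0\le s<j}(\theta s+h_s+t)\Big\}.$$
Fix $t>0$, and let $s$ attain the minimum in
$$z=\min_{0\le s<j}\frac{h_s+t}{j-s}.$$
One may think of $z$ as the lowest rate in the offline allocation. We derive two bounds involving it.

First, for $\theta\le z$, the value $q(t,\theta)=\theta j$ does not change when $t$ increases. Hence
$$V(t+\delta)-V(t)\le\delta\,\mu((z,\infty))=\delta\,u'(z),\qquad\delta>0.\tag{17}$$

Second, $q_{j-1}\le q_s+h_s$. This follows from (15) if $s\ge1$, and from $q_{j-1}\le b_{j-1}$ if $s=0$. Therefore
$$q(t,\theta)\le q_s(\theta)+(j-s)z\qquad\text{for all }\theta.$$
Taking $\theta=z$ gives $q_s(z)\ge sz$. Since $q_s$ is concave and $q_s(0)=0$, it follows that $q_s(\theta)\ge s\theta$ for $\theta\le z$. Together with $q(t,\theta)\le\theta j$, these facts give
$$q(t,\theta)\le q_s(\theta)+(j-s)\min\{\theta,z\}\qquad\text{for all }\theta.$$
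Integrating against $\mu$, we obtain
$$V(t)\le V_s+(j-s)u(z).\tag{18}$$

We now compare $z$ with $a(t)$.

- *Case 1: $z\le a(t)$.* By the induction hypothesis, the first $s$ coordinates already give gain at least $T_s$. Every other coordinate is at least $z$ after the raise. By (18) and the assumptions on $f$,
$$P(t)\ge T_s+(j-s)u(z)\ge f(V(t)).$$
- *Case 2: $z>a(t)$.* By (17), the upper right Dini derivative of $f(V)-P$ at $t$ is at most $u'(z)-u'(a(t))\le0$.

The continuous function $f(V)-P$ thus vanishes at $0$ and has a nonpositive upper right Dini derivative wherever it is positive. It is non-increasing on every interval on which it is positive, so it can never become positive. This proves (16) and the lemma. ∎

## VI. Conclusions

We determined the leakage that a sequential encoder needs when it learns its rate schedule online, for successively refinable IID sources and any family of schedules closed under link failure. The offline optimum of [1] is given by a concave hull of rate. The least online leakage is given by a second concave hull, that of the offline gain as a function of the failure time. Without extra leakage, the worst-case fraction of the gain retained for a quadratic Gaussian source is exactly the Hill–Kertz constant.

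For sources that are not successively refinable, our bounds for $c<1$ differ by a factor $4/5$ in gain, and we have not found the exact trade-off. The best universal refinability constant lies between $4/5$ and $8/9$. The case of an encoder that sees a limited distance ahead in the schedule also remains open.
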